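# Exact Actuator Feasibility of Exponential Funnels for Perturbed Integrator Chains Has a General Formula Only up to Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the states from which a saturated actuator can enforce an exponential performance funnel can be described by a formula. The plant is a scalar integrator chain of order $n$ with uncertain gain and bounded matched uncertainty. For $n\le2$, an explicit necessary and sufficient test is given. For every $n\ge3$, no general test of this kind exists. An open part of the boundary of the feasible set is analytic but hypertranscendental: no nonzero differentially algebraic function vanishes on it. This excludes all expressions built from algebraic operations, $\exp$, $\log$, $\operatorname{erf}$, trigonometric functions and implicit equations in them. The result holds for all but countably many decay rates, and in particular for all rational data. For $n=3$ it covers every initial funnel width and starting time. For $n\ge4$ it applies once the funnel is close enough to its final width. The proof combines a family of bang-bang trajectories that touch the funnel infinitely often with a transcendence argument of Ax–Schanuel type.

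## I. Introduction

Prescribed-performance control and funnel control confine a tracking error to a shrinking envelope [2], [3]. With a bounded actuator, this is possible only from certain initial states. Shivam, Kumari and Fontes [1] treat first- and second-order plants and obtain an explicit sufficient actuator level in terms of $\exp$ and $\operatorname{erf}^{-1}$. In their second-order example, this level exceeds the simulated peak by almost eight orders of magnitude. They leave the description of the actuator-feasible set as an open problem.

Related work gives sufficient saturation levels [4], [5], relaxes the funnel during saturation [6], [7], or tests the feasibility of a chosen barrier function [8]. Exact formulas are known in simpler settings. Examples are the braking threshold for a second-order plant in a fixed box [9], invariant sets of low-order integrators under fixed constraints [10], and integrator reach sets, which are semialgebraic at every order [11]. Known obstructions concern the topology of safe sets [12] or chattering in time-optimal control [13]. These results do not decide whether the conservatism of explicit funnel conditions can be removed.

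This paper settles that question for integrator chains with bounded matched uncertainty. The contributions are as follows.

1. For orders one and two, the feasible set is given explicitly for every exponential funnel (Theorem 1).
2. For order three and all but countably many decay rates, the feasible set has no closed form, whatever the initial width and starting time. For every order $n\ge4$, the same holds when the funnel is near its final width, and hence at all late times (Theorem 2).
3. Under the conditions of item 2, there is no exact closed-form barrier function and no closed form for the least sufficient actuator level. Formulas with quantifiers over $+,\times,<,\exp$ are also excluded (Corollary 1).

The trajectories used below are relatives of the one-sided Euler splines of Schoenberg and Cavaretta [14] and their weighted versions [15]. The linear analysis uses Schoenberg's exponential splines [16], and the zero count follows Cavaretta [17]. The use of Kähler differentials comes from Ax [18] and Rosenlicht [19]. The new step combines that method with the costate of the control problem and the shift from one funnel contact to the next.

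Section II states the problem, Section III proves the results, Section IV gives two examples, and Section V concludes.

## II. Problem Formulation

Consider
$$x^{(n)}=g(t)u+d(t),\qquad |u|\le u_{\max},\tag{1}$$
where $d$ collects bounded drift and disturbances. The state is $(x,\dot x,\dots,x^{(n-1)})$.

**Assumption 1.** The unknown signals $g,d$ are measurable, with $0<g_{\min}\le g\le g_{\max}$ and $|d|\le D$. The net authority $a=g_{\min}u_{\max}-D$ is positive.

The envelope is
$$\rho(t)=ce^{-\lambda t}+\rho_\infty,\qquad c=\rho_0-\rho_\infty>0,\quad \lambda,\rho_\infty>0 .$$
A function $y$ is *admissible* on $[\tau,\infty)$ if $y^{(n-1)}$ is Lipschitz, $|y^{(n)}|\le a$ almost everywhere, and $|y|\le\rho$. Let $K(\tau)\subset\mathbb R^n$ be the set of states of admissible functions at time $\tau\ge0$. It is compact, convex and symmetric, with $0$ in its interior. Proposition 1 shows that it is the actuator-feasible set of (1). Requiring $|x|<\rho$ instead gives a set between $K(\tau)$ and its interior, so the boundary is the same.

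**Definition 1.** A real-analytic function on a connected open subset of $\mathbb R^N$ is *closed-form* if it is differentially algebraic. That is, the function and all its partial derivatives generate a field of finite transcendence degree over $\mathbb R$.

This class is deliberately large. It contains the elementary functions, $\operatorname{erf}^{\pm1}$, the Lambert function, and every analytic solution of a nontrivial polynomial ordinary differential equation [20]. Two standard facts are used.

- **(C1)** The class is closed under arithmetic, differentiation, composition and solution of nonsingular implicit equations. An analytic root of a nonzero polynomial with closed-form coefficients is closed-form. These statements follow from the chain rule.
- **(C2)** If a nonzero closed-form function vanishes on an analytic hypersurface, then an open piece of the hypersurface is the graph of a closed-form function. Indeed, some derivative of the function vanishes on the hypersurface while its gradient does not vanish identically there, and (C1) applies.

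An analytic immersion into $\mathbb R^N$ is called *wild* if it maps no nonempty open set onto a graph of closed-form functions of some of the coordinates.

*Problem:* Describe $\partial K(\tau)$ by closed-form equations, or prove that this is impossible.

The negative result needs a condition on $\lambda$. For $L>0$, the Euler spline $E$ is defined by
$$E(t+L)=-E(t),\qquad E^{(n)}(t)=a\operatorname{sgn}\cos(\pi t/L+n\pi/2).$$
For $0\le i\le n$, the derivative $E^{(i)}$ has the sign of $\cos(\pi t/L+i\pi/2)$. Also $E(0)=c_naL^n$ with $c_n$ rational; for example, $c_3=1/24$ [16]. Fix $L$ by $E(0)=\rho_\infty$ and put
$$\Lambda=\lambda L,\qquad h=\begin{cases}1/2,&n\text{ even},\\ 1,&n\text{ odd},\end{cases}\qquad \varphi(\mu)=\frac{e^{-h\mu}}{1+e^{-\mu}} .$$

**Assumption 2** (used only for $n\ge3$). The number $z=e^{-\Lambda}$ is transcendental, and
$$(n-1)\varphi^{(n-2)}(\Lambda)+\Lambda\varphi^{(n-1)}(\Lambda)\ne0.\tag{2}$$

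**Remark 1.** We have $\varphi^{(i)}(\mu)=e^{-h\mu}R_i(e^{-\mu})$, where $R_i$ is rational over $\mathbb Q$ with a pole of order $i+1$ at $-1$. If $\lambda$ and $\rho_\infty/a$ are algebraic, then so is $\Lambda$. Lindemann's theorem then makes $z$ transcendental, and (2) holds because $(n-1)R_{n-2}+\Lambda R_{n-1}$ is a nonzero rational function with algebraic coefficients. The left side of (2) is therefore a nonzero analytic function of $\Lambda$, so Assumption 2 excludes only countably many $\lambda$.

## III. The Actuator-Feasible Set

### A. Reduction to the net authority

**Proposition 1.** Let Assumption 1 hold. From a state in $K(\tau)$, a sliding-mode feedback keeps $|x|\le\rho$ for all $g,d$. From any other state, some $g,d$ defeat every input, even one chosen with knowledge of $g,d$.

*Proof.* Let $y$ be admissible with the given state. Put $\sigma=x^{(n-1)}-y^{(n-1)}$ and $u=-u_{\max}\operatorname{sgn}\sigma$. Every Filippov solution satisfies $\sigma\dot\sigma\le|\sigma|(D+a-g_{\min}u_{\max})=0$. Hence $x=y$.

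Conversely, take $g=g_{\min}$ and suppose that every $d$ admits a successful input. The bounded signals $v=x^{(n)}$ that keep $|x|\le\rho$ form a nonempty, convex, weak-* closed set. Let $v$ have the least supremum norm $b$ in this set. If $b>0$, the disturbance $d=-Dv/b$ yields another member $v'=g_{\min}u+d$. The convex combination
$$\frac{Dv+bv'}{D+b}=\frac{b\,g_{\min}u}{D+b}$$
has norm at least $b$. Thus $b\le a$, and the state lies in $K(\tau)$. ∎

### B. First- and second-order systems

For $n=1$, moving to zero at full speed is optimal, so
$$K(\tau)=\{x:\ |x|\le\rho(\tau+s)+as\ \text{ for all }s\ge0\}.$$

For $n=2$, let $r>2$ be the unique positive solution of $r^2\tanh(r/2)-2r=4\lambda^2\rho_\infty/a$. Extend $\rho$ to $\mathbb R$ and set
$$t_c=\frac1\lambda\ln\frac{c\lambda^2(1+e^{-r})}{ar},\qquad \Pi_s(t)=\rho(s)+\dot\rho(s)(t-s)+\frac a2(t-s)^2 .$$
Define the *effective envelope* by $\hat\rho=\Pi_{t_c}$ for $t\le t_c$ and $\hat\rho=\rho$ for $t\ge t_c$.

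**Theorem 1.** Let $n=2$ and let Assumption 1 hold. Then $(x,v)\in K(\tau)$ if and only if
$$|x+vs|\le\hat\rho(\tau+s)+\tfrac12as^2\qquad\text{for all }s\ge0.\tag{3}$$

*Proof.* Define $t_a$ by $\ddot\rho(t_a)=a$. Since $r>2$, we have $t_c<t_a$, and hence $\hat\rho\le\rho$. Substitution shows that $\Pi_{t_c}$ is tangent to $-\rho$ at $t_c+r/\lambda$. By convexity, $\Pi_{t_c}+\rho\ge0$.

*Necessity.* Let $y$ be admissible. The function $y-\Pi_{t_c}$ is concave. If it were positive before $t_c$, it would be nonpositive at $t_c$ and therefore negative at $t_c+r/\lambda$. This contradicts $y\ge-\rho$. By symmetry $|y|\le\hat\rho$, and Taylor's formula gives (3).

*Sufficiency.* From a tangential contact with $\pm\hat\rho$ before $t_c$, one can follow that boundary until $t_c$. From one at or after $t_a$, one can follow it forever. A tangential contact at $s\in[t_c,t_a)$ satisfies (3) at time $s$. This follows from the convexity of $\rho$ and from $\partial_s\Pi_s(t)=(\ddot\rho(s)-a)(t-s)$, which gives $\Pi_s\ge\Pi_{t_c}\ge-\rho$ on $[s,\infty)$.

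Now take a state satisfying (3) that is either not a tangential contact, or is one at a time in $[t_c,t_a)$. All motions with constant acceleration in $[-a,a]$ lie strictly between $\pm\hat\rho$ on a common open interval after the start. The accelerations whose next contact is transversal at the upper boundary form a relatively open set, and likewise for the lower boundary. These two sets are disjoint. By (3), the first omits $-a$ and the second omits $a$. By connectedness, some acceleration gives either no further contact or a tangential one.

Repeat this step. Successive contacts on the same side require $\ddot\rho\le a$ somewhere between them, so the second occurs after $t_a$. Before $t_a$, contacts on opposite sides are at least $|\dot\rho(t_a)|/a$ apart. Hence finitely many steps give an admissible motion. ∎

### C. Boundary trajectories of higher-order systems

From now on $n\ge3$ and Assumptions 1–2 hold. Rescale time so that $L=1$ and $\lambda=\Lambda$, and put
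$$m=\lfloor n/2\rfloor,\qquad k=n-1-m=\lceil n/2\rceil-1 .$$
Let $P_*$ be the polynomial that equals $E$ on $[h-1,h]$. Its leading coefficient is $\gamma=\pm a/n!$, and $A=-P_*''(0)$ is positive. Polynomials of degree $n$ with leading coefficient $\gamma$ are identified with $\mathbb R^n$ through their other coefficients.

We seek a trajectory that equals $(-1)^jP_j$ between switching times $s_{j-1}$ and $s_j$ and touches $(-1)^j\rho$ at a time $t_j$. With $q_j=ce^{-\lambda t_j}$, the conditions are
$$P_j+P_{j+1}=2\gamma(t-s_j)^n,\qquad P_j(t_j)=\rho_\infty+q_j,\qquad P_j'(t_j)=-\lambda q_j.\tag{4}$$

**Lemma 1.** There exist:

- a ball $\mathcal B\subset\mathbb R^m$ about $0$, with coordinates $w=(w_0,\dots,w_{m-1})$;
- an analytic contraction $F:\mathcal B\to\mathcal B$ that fixes $0$ and is a local diffeomorphism;
- a convex open set $O\subset\mathcal B\cap\{w_0>0\}$ with $F(O)\subset O$, on which $w_0$ takes all small positive values;
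- analytic maps $P_0,s_0,t_0$ on $O$, with $q_0=w_0$.

With index $j$ denoting composition with $F^j$, they have the following properties.

1. Equations (4) hold, $t_j<s_j<t_{j+1}$, $P_j(t_j+\cdot)\to P_*$ and $s_j-t_j\to h$.
2. The map $P_0$ is an immersion.
3. The function $\ell=t_1-t_0$ extends analytically to $\mathcal B$. The first coordinate vector $e_0$ satisfies $DF(0)e_0=ze_0$ and $d\ell(0)e_0\neq0$.
4. There is $\varepsilon_0>0$ such that, whenever $\tau<\sigma_k<\dots<\sigma_1<t_0<\tau+\varepsilon_0$, the trajectory continued backward to $\tau$ with extra switches at the $\sigma_i$ is admissible.

The objects $\mathcal B,F,O,\varepsilon_0$ do not depend on $c$.

*Proof.* **Step 1: the backward map.** Use (4) with the relation $q_{j+1}=q_je^{-\lambda(t_{j+1}-t_j)}$, which also makes sense for $q_j\le0$. The Euler spline gives the solution
$$P_j=P_*(t-j),\qquad t_j=j,\qquad s_j=j+h,\qquad q_j=0.$$
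The vector
$$\eta_j=\big(q_j,P_j''(t_j),\dots,P_j^{(n-1)}(t_j)\big)\in\mathbb R^{n-1}$$
determines $P_j(t_j+\cdot)$. Given $\eta_1$ and $t_1$, the two contact equations for $j=0$ determine $(s_0,t_0)$ near the Euler solution. Indeed, their Jacobian there is triangular, with diagonal entries $-2\gamma n(-h)^{n-1}$ and $-A$. Thus $\eta_0=B(\eta_1)$ for an analytic map $B$ with a fixed point $\eta_*$.

**Step 2: the spectrum.** Denote variations at the Euler solution by tildes. The linearized equations are
$$\tilde P_j+\tilde P_{j+1}=-2\gamma n(t-j-h)^{n-1}\tilde s_j,\qquad \tilde P_j(j)=\tilde q_j,$$
$$A\tilde t_j=\tilde P_j'(j)+\lambda\tilde q_j,\qquad \tilde q_{j+1}=z\tilde q_j .$$
The first is solved by $\tilde s_j=e^{-\mu(j+h)}$ and $\tilde P_j=e^{-\mu j}S_\mu(t-j)$, where
$$S_\mu(t)=-2\gamma n\,\partial_\xi^{\,n-1}\big[e^{\xi t}\varphi(\mu+\xi)\big]_{\xi=0}.$$
Put
$$G(\mu)=S_\mu(0)=-2\gamma n\varphi^{(n-1)}(\mu),\qquad H(\mu)=S_\mu'(0)=-2\gamma n(n-1)\varphi^{(n-2)}(\mu).$$
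If $\mu=\lambda$ or $G(\mu)=0$, the other three equations hold with
$$\tilde q_j=e^{-\mu j}G(\mu),\qquad \tilde t_j=e^{-\mu j}\big(H(\mu)+\lambda G(\mu)\big)/A.\tag{5}$$
For $\mu\ne0$, this gives an eigenvector of $DB(\eta_*)$ with eigenvalue $e^\mu$. The vector is nonzero because $s_0-s_{-1}$ is a function of $\eta_1$ and has nonzero variation.

For even $n$, $\varphi=\frac12\operatorname{sech}(\mu/2)$. For odd $n$, $\varphi'=-\frac14\operatorname{sech}^2(\mu/2)$. In both cases $G$ is odd. Repeated use of Rolle's theorem, counting the limits at $\pm\infty$, gives at least $2m-1$ real zeros of $G$. By Remark 1, $e^{-\mu}$ is algebraic at each zero, so $G(\lambda)\ne0$.

For odd $n$, zero is also an eigenvalue. To see this, take $\tilde s_0=1$, $\tilde P_1=-2\gamma n(t-1)^{n-1}$, and all other variations in that step equal to zero.

We have found $n-1$ distinct eigenvalues, which is all of them. Hence $G$ has exactly $m-1$ positive zeros $\mu_1<\dots<\mu_{m-1}$. The fixed point is hyperbolic, with expanding eigenvalues $e^{\mu_0},\dots,e^{\mu_{m-1}}$, where $\mu_0=\lambda$.

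**Step 3: the invariant manifold.** Apply the analytic implicit function theorem to $\eta_j=B(\eta_{j+1})$, $j\ge0$, in the space of sequences converging to $\eta_*$. Prescribe the expanding eigencoordinates $w$ of $\eta_0-\eta_*$. Hyperbolicity makes the linearization invertible, whether or not $B$ is invertible.

Let $F(w)$ be the expanding coordinates of $\eta_1-\eta_*$. By uniqueness, $\eta_j(w)=\eta_0(F^jw)$, and $DF(0)=\operatorname{diag}(e^{-\mu_i})$. Only the eigenvector for $\mu_0$ has $\tilde q\ne0$, so we may normalize $w_0=q_0$. By (5) and (2),
$$d\ell(0)e_0=(z-1)\frac{H(\lambda)+\lambda G(\lambda)}{A\,G(\lambda)}\ne0 .$$
This proves property 3.

For $w_0>0$, set $t_0=\lambda^{-1}\ln(c/w_0)$. This fixes $P_0$ and $s_0$. Since $P_0''(t_0)<0<\ddot\rho(t_0)$, the equation $P_0'=\dot\rho$ recovers $t_0$ analytically from $P_0$. It therefore recovers $\eta_0$ and $w$, which proves property 2.

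**Step 4: the order of contacts and switches.** Near $w=0$, we have $s_0-t_0\approx h>0$. We also need $\Delta=t_1-s_0>0$. For even $n$ this holds because $\Delta(0)=1/2$, and we take $O=\mathcal B\cap\{w_0>0\}$.

For odd $n$, $\Delta(0)=0$, and (5) gives
$$\tilde\Delta=e^{-\mu}\big(H(\mu)-A+\lambda G(\mu)\big)/A .$$
Differentiating $P_*(t)+P_*(t-1)=2\gamma(t-h)^n$ shows that $S_0=-P_*'$, so $H(0)=A$. The function $H$ is a multiple of an even-order derivative of $\operatorname{sech}^2(\mu/2)$, and the latter has a positive Fourier transform. Hence $H(\mu)<A$ for $\mu\ne0$.

Let $\mu_p$ be the least of the $\mu_i$.

- If $p=1$, then $\tilde\Delta\ne0$, and we orient $w_1$ so that $\partial_p\Delta(0)>0$.
- If $p=0$, then $G=H'/(n-1)$ has no zero on $(0,\lambda]$, so $G(\lambda)<0$. Thus $\partial_p\Delta(0)=\tilde\Delta/G(\lambda)>0$ again.

Take
$$O=\{w:\ w_0>0,\ \ 0<w_p<\varepsilon,\ \ |w_i|<\varepsilon'w_p\ \text{ for } i\ne p\}.$$
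Choosing first $\varepsilon'$ and then $\varepsilon$ small gives $\Delta>0$ on $O$. It also gives $F(O)\subset O$, because $e^{-\mu_p}$ is the strictly largest eigenvalue of $DF(0)$. Property 1 follows.

**Step 5: admissibility.** Let $x$ be the trajectory. For small $\mathcal B$, the function $(-1)^jx$ is $C^2$-close to $E(\cdot-t_j)$ on $[t_j,t_{j+1}]$, uniformly in $j$. Near $t_j$ it is positive, concave and tangent to the convex function $\rho$, so it stays below $\rho$. Away from the contacts, $|x|<\rho_\infty$. Since $n\ge3$, the extra switches change $\ddot x$ by $O(\varepsilon_0)$ on $[\tau,t_0]$. The concavity argument therefore applies there too. ∎

**Lemma 2.** Let $x$ be admissible on $[\tau,\infty)$ with $x^{(n)}=\pm a$. Suppose that it touches the two boundaries alternately at a sequence of times after $\tau$. Suppose that its only switches are $k$ before the first of these times and one between each consecutive pair. If $\pm x$ eventually coincides with a trajectory of Lemma 1, with the same contact times, then its state at $\tau$ lies in $\partial K(\tau)$.

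*Proof.* Suppose the state is interior. By scaling, some $y$ with the same state satisfies $|y|\le\theta\rho$ and $|y^{(n)}|\le\theta a$ with $\theta<1$. Its intermediate derivatives are bounded by the Landau–Kolmogorov inequality. After multiplying by a slowly varying cutoff and slightly increasing $\theta$, we may assume that $y=0$ for large $t$.

Number the contacts $t_0,t_1,\dots$. Put $e=x-y$ and $T=t_J+1/4$, with $J$ large. Let $Z_i$ be the number of sign changes of $e^{(i)}$ on $(\tau,T)$. Since $e$ alternates in sign at the contacts, $Z_0\ge J$. Since $e^{(n)}$ has the sign of $x^{(n)}$, we have $Z_n=J+k$.

For $i<n$ we have $e^{(i)}(\tau)=0$. Rolle's theorem thus gives $Z_{i+1}\ge Z_i$, with a gain of one if $e^{(i)}(T)e^{(i+1)}(T)<0$. Up to a common sign, $e^{(i)}(T)$ has the sign of $E^{(i)}(1/4)$, which is that of $\cos(\pi/4+i\pi/2)$. The gain therefore occurs for every even $i<n$. Hence $Z_n\ge J+\lceil n/2\rceil=J+k+1$, a contradiction. ∎

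### D. Transcendence of the contact family

The idea of the next proof is as follows. A closed form for $P_0$ would be inherited by every $P_J$, with the same transcendence degree. However, each contact introduces an independent exponential, and the costate shows that these cannot all cancel between contacts $0$ and $J$.

**Proposition 2.** The immersion $P_0:O\to\mathbb R^n$ is wild.

*Proof.* Let $\mathbb M$ be the fraction field of the real-analytic functions on $O$. A *vector field* will mean an $\mathbb M$-linear combination of the $\partial_i=\partial/\partial w_i$.

Suppose that $P_0$ is not wild. On some open set, $m$ of its coefficients are coordinates and the others are closed-form functions of them. Differentiation with respect to these $m$ coefficients defines a basis of vector fields. Let $\mathbb K_0\subset\mathbb M$ be generated over $\mathbb R$ by the coefficients of $P_0$ and all their derivatives along this basis. By the identity theorem, $\mathbb K_0$ has finite transcendence degree $\nu$.

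Composition with $F^J$ embeds $\mathbb M$ in itself. The field $\mathbb K_J=\mathbb K_0\circ F^J$ therefore has transcendence degree $\nu$. It contains the coefficients of $P_J$ and is preserved by the pulled-back basis of vector fields.

**Step 1: differential forms.** Let $\Omega$ be the space of Kähler differentials of $\mathbb M$ over $\mathbb R$, with universal derivation $\delta$. Recall that differentials $\delta f_i$ are linearly independent exactly when the $f_i$ are algebraically independent over $\mathbb R$. For a vector field $X$, contraction and Lie derivative are given by
$$\iota_X(b\,\delta f)=b\,Xf,\qquad L_X(b\,\delta f)=(Xb)\,\delta f+b\,\delta(Xf).$$
They satisfy
$$\iota_YL_X\theta=X(\iota_Y\theta)-\iota_{[X,Y]}\theta,\qquad L_{bX}\theta=bL_X\theta+(\iota_X\theta)\,\delta b .$$
Let $C=\{\theta\in\Omega:\iota_X\theta=0\text{ for all }X\}$. By these identities, each $L_X$ preserves $C$, and on $C$ it is $\mathbb M$-linear in $X$. Consequently
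$$N_J=C\cap\operatorname{span}_{\mathbb M}\delta\mathbb K_J$$
is preserved by every $L_X$, and $\dim N_J\le\nu$.

Define
$$\omega_j=\frac{\delta q_j}{q_j}+\lambda\,\delta t_j .$$
Since $Xq_j/q_j+\lambda Xt_j=0$, we have $\omega_j\in C$ and $L_X\omega_j=0$ for all $X$.

**Step 2: the $\omega_j$ are linearly independent over $\mathbb M$.** Take a shortest nontrivial relation $\sum b_j\omega_j=0$, with one coefficient equal to $1$. Applying $L_{\partial_i}$ gives a shorter relation, which must be trivial. Thus every $b_j$ is a real constant.

We use the following result [19, Proposition 4]; see also [18]. If $\kappa_1,\dots,\kappa_l\in\mathbb R$ are linearly independent over $\mathbb Q$ and $\sum\kappa_i\,\delta f_i/f_i+\delta f=0$ in $\Omega$, then every $f_i$ is algebraic over $\mathbb R$. In $\mathbb M$, this means that every $f_i$ is constant.

Write the $b_j$ as integer combinations of such numbers $\kappa_i$. The result yields integers $n_j$, not all zero, for which $\prod q_j^{n_j}$ is constant. Taking logarithms,
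$$\Big(\sum_jn_j\Big)\ln w_0-\lambda\sum_jn_j\sum_{i<j}\ell\circ F^i$$
is constant on $O$. Letting $w\to0$ gives $\sum n_j=0$. The remaining identity extends analytically to $\mathcal B$. Its derivative at $0$ along $e_0$ gives
$$\frac{d\ell(0)e_0}{z-1}\sum_jn_jz^j=0 .$$
This contradicts Lemma 1(3) and the transcendence of $z$.

**Step 3: the costate.** Let $V$ be the $n$-dimensional space of polynomials in $t$ over $\mathbb M$ of degree less than $n$. Put $v_j=(t-s_j)^{n-1}$, and let $\operatorname{ev}_j$ denote evaluation at $t_j$. Let $\delta$ act on polynomials coefficientwise. Applying it to (4) gives
$$\delta P_j+\delta P_{j+1}=-2\gamma n\,v_j\,\delta s_j,\qquad \operatorname{ev}_j(\delta P_j)=q_j\omega_j.\tag{6}$$

Since $n\ge3$, we have $m+1<n$. Hence there is a nonzero linear functional $\psi_0$ on $V$ that annihilates $v_0$ and all the $\partial_iP_0$. For $j\ge1$, define
$$\alpha_j=\frac{\psi_{j-1}(v_j)}{(t_j-s_j)^{n-1}},\qquad \psi_j=\alpha_j\operatorname{ev}_j-\psi_{j-1}.\tag{7}$$
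Then $\psi_j(v_j)=0$ for all $j$.

Each $\psi_j$ is nonzero. Indeed, $\psi_j=0$ would give $\psi_{j-1}=\alpha_j\operatorname{ev}_j$. Evaluating on $v_{j-1}$ and using $t_j\ne s_{j-1}$ would give $\alpha_j=0$, and hence $\psi_{j-1}=0$.

Put $\theta_j=\psi_j(\delta P_j)\in\Omega$ and $\beta_j=\alpha_jq_j$. By (6), $\theta_{j-1}=-\psi_{j-1}(\delta P_j)$. With (7), this gives $\theta_j-\theta_{j-1}=\beta_j\omega_j$, so
$$\theta_J-\theta_0=\sum_{j=1}^J\beta_j\omega_j.\tag{8}$$
The choice of $\psi_0$ gives $\theta_0\in C$, and then (8) gives $\theta_J\in C$. Hence $\theta_J\in N_J$ for every $J\ge0$.

**Step 4: the $\beta_j$ span a finite-dimensional real space.** Apply the $L_{\partial_i}$ repeatedly to (8). For every multi-index $I$,
$$\sum_{j=1}^J(\partial^I\beta_j)\,\omega_j\in N_0+N_J .$$
By Step 2, the matrix $(\partial^I\beta_j)$ has rank at most $2\nu$. Evaluate it at a point where $\beta_1,\dots,\beta_J$ are analytic. Their Taylor series, and hence the functions themselves, span a real space of dimension at most $2\nu$. This bound does not depend on $J$.

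**Step 5: the contradiction.** Consider the field generated over $\mathbb R$ by the coefficients of $P_0$ and $\psi_0$ and by all the $\beta_j$. Let $\mathbb F$ be its algebraic closure in $\mathbb M$. By Step 4, $\mathbb F$ has finite transcendence degree.

Suppose that $P_j$ and $\psi_j$ have coefficients in $\mathbb F$. Then:

- $s_j\in\mathbb F$, since it is a root of the nonzero polynomial $s\mapsto\psi_j((t-s)^{n-1})$;
- $P_{j+1}$ has coefficients in $\mathbb F$, by (4);
- $t_{j+1}\in\mathbb F$, since it is a root of $P_{j+1}'+\lambda(P_{j+1}-\rho_\infty)$;
- $q_{j+1}=P_{j+1}(t_{j+1})-\rho_\infty$ and $\alpha_{j+1}=\beta_{j+1}/q_{j+1}$ lie in $\mathbb F$;
- $\psi_{j+1}$ has coefficients in $\mathbb F$, by (7).

By induction, all $\omega_j$ with $j\ge1$ lie in the finite-dimensional space $\operatorname{span}_{\mathbb M}\delta\mathbb F$. This contradicts Step 2. ∎

### E. Nonexistence of an exact formula

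**Theorem 2.** Let $n\ge3$ and let Assumptions 1–2 hold. There is $\bar q\in(0,\infty]$, depending only on $n,a,\lambda,\rho_\infty$, with the following property. If $\rho(\tau)-\rho_\infty<\bar q$, then $\partial K(\tau)$ contains a relatively open analytic hypersurface $\Sigma$ such that no nonzero closed-form function vanishes on a nonempty open subset of $\Sigma$. For $n=3$, one can take $\bar q=\infty$.

*Proof.* **Step 1: the hypersurface.** If $\rho(\tau)-\rho_\infty$ is small, some $w\in O$ has $\tau<t_0(w)<\tau+\varepsilon_0$. The first polynomial piece of the trajectory in Lemma 1(4) is
$$Q(\sigma,w)=P_0(w)+2\gamma\sum_{i=1}^k(-1)^i(t-\sigma_i)^n.\tag{9}$$
Identify $Q$ with its state at $\tau$, which is an affine change of coordinates. By Lemma 2, $Q\in\partial K(\tau)$ for $(\sigma,w)$ in a nonempty open set.

As $s$ ranges over any interval, the polynomials $(t-s)^{n-1}$ span an $n$-dimensional space. We can therefore choose the $\sigma_i$ successively so that (9) has rank $m+k=n-1$. Near that point, its image is an analytic hypersurface $\Sigma$. Since $K(\tau)$ is a convex body, invariance of domain shows that $\Sigma$ is relatively open in $\partial K(\tau)$.

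**Step 2: no closed-form equation.** Suppose a nonzero closed-form function vanishes on an open part of $\Sigma$. By (C2), a smaller part is a closed-form graph over $n-1$ coordinates $y$. Its normal covector has closed-form entries and annihilates the tangent vectors $(t-\sigma_i)^{n-1}$. Each $\sigma_i(y)$ is thus a root of a nonzero polynomial with closed-form coefficients.

By (C1) and (9), $P_0$ is a closed-form map of $y$, of rank $m$. Restrict it to a suitable $m$-dimensional coordinate slice and invert $m$ of its components. This represents a piece of $P_0(O)$ as a closed-form graph, contradicting Proposition 2.

**Step 3: arbitrary widths for $n=3$.** Here $m=k=1$ and $\gamma=a/6$. Shift time so that $\tau=0$. We extend the family backward, one contact at a time.

Suppose we have an analytic one-parameter family of admissible bang-bang trajectories $x$ on $[t',\infty)$, with $t'>0$ and the following properties:

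- each starts with a tangential upper contact at $t'$, and has one switch strictly between each pair of successive alternating contacts and no other switch;
- up to sign, each eventually coincides with a trajectory of Lemma 1;
- the first cubic piece $P$ has leading coefficient $\gamma$ and is a wild immersion of the parameter.

Lemma 1 and Proposition 2 provide such a family. On compact parameter intervals, the sets and functions introduced below are subanalytic. After shrinking the interval, we may thus assume that the functions are analytic and that a single case occurs throughout [21].

We may also assume that $P$ is not tangent to $-\rho$ in $[0,t']$. Otherwise $P$ would be the Hermite cubic determined by its two tangency times. Prescribing its leading coefficient is a closed-form equation in these times. The equation is nontrivial, because that coefficient is unbounded as the times merge. By (C1) and (C2), $P$ would not be wild.

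The function $f=\rho-P$ has a double zero at $t'$, is nonnegative just after $t'$, and satisfies $f'''<0$. Hence $f''>0$ on $(-\infty,t']$, and $P<\rho$ before $t'$. For $0\le s\le t'$, define the backward continuation with a switch at $s$:
$$x_s(t)=P(t)+2\gamma(s-t)_+^3 .$$
It is nondecreasing in $s$ and has two further properties.

*(a) We have $x_{t'}>-\rho$ on $[0,t']$.* Indeed, $x\le P$ after $t'$ because $x'''\le a$. So for $\xi>0$,
$$x_{t'}(t'-\xi)=P(t'+\xi)-2\dot\rho(t')\xi>x(t'+\xi)\ge-\rho(t'+\xi)>-\rho(t'-\xi).$$

*(b) If $s<t'$ and $x_s$ meets $-\rho$ at $t''<t'$, then $x_s<\rho$ on $[t'',t')$.* Otherwise, let $\bar t\in(t'',s)$ be the last time before $t'$ at which $x_s=\rho$. Then $\dot x_s(\bar t)\le\dot\rho(\bar t)<0$. Also $\ddot x_s>\ddot\rho>0$ somewhere in $(\bar t,t')$, necessarily before $s$. Since $\ddot x_s$ decreases up to $s$, the function $x_s$ is convex and decreasing before $\bar t$. It is therefore positive at $t''$, a contradiction.

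Let $s^*$ be the least $s\in[0,t']$ with $x_s\ge-\rho$ on $[0,t']$. By (a), $s^*<t'$.

*Case 1: $x_{s^*}$ meets $-\rho$ in $(0,t')$.* Let $t''$ be the last such time. The contact is tangential, and $P$ is not tangent to $-\rho$, so $t''<s^*$. By (b), the extended trajectory is admissible on $[t'',\infty)$. Its negative starts with the cubic $\bar P=2\gamma(t-s^*)^3-P$.

Given $\bar P$, the contact equations at $t'$ determine $(s^*,t')$ nonsingularly, because $s^*<t'$ and $f''(t')>0$. Thus $P$ is locally a closed-form function of $\bar P$, and $\bar P$ is again a wild immersion. The induction continues from $t''$.

Admissible functions have uniformly bounded velocity, so opposite contacts are uniformly separated in time. Case 1 can therefore occur only finitely often.

*Case 2: $x_{s^*}$ does not meet $-\rho$ in $(0,t')$.* Either $s^*=0$, or minimality forces a contact at time $0$. In both situations $x_{s^*}<\rho$ on $[0,t')$, using (b) in the second. For $\sigma$ slightly above $s^*$, we get $|x_\sigma|<\rho$ on $[0,t')$, and this persists for nearby parameters.

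By Lemma 2, the states of $P-2\gamma(t-\sigma)^3$ at time $0$ lie in $\partial K(0)$ for an open set of parameters. This is (9) with the wild immersion $P$ in place of $P_0$, so the arguments of Steps 1 and 2 apply. ∎

**Corollary 1.** Under the conditions of Theorem 2, the following hold.

1. The boundary $\partial K(\tau)$ is not covered by countably many zero sets of nonzero closed-form functions. In particular, no finite Boolean combination of closed-form inequalities describes $K(\tau)$, and no closed-form barrier function does.
2. The least sufficient actuator level, as a function of the state, is not closed-form on any connected open set that meets $\Sigma$.
3. No first-order formula in $+,\times,<,\exp$ and real constants defines $K(\tau)$.

*Proof.* For 1, analyticity and Theorem 2 show that each such zero set has measure zero in $\Sigma$.

For 2, subtract $u_{\max}$ from that level. By Proposition 1, the difference is nonpositive on $K(\tau)$ and positive outside. If it were closed-form, it would be nonzero and would vanish on an open part of $\Sigma$.

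For 3, a local graph function of $\Sigma$ would be definable in the real exponential field. On some open set, such a function is a component of a nonsingular solution of exponential-polynomial equations [22]. It would then be closed-form by (C1), contradicting Theorem 2. ∎

**Remark 2.** For $n\le2$, Section III-B defines $K(\tau)$ by a formula of the kind in item 3, valid for all parameters. Such a general formula therefore exists exactly when $n\le2$.

## IV. Examples

### A. Second-order system

Take the envelope $(\rho_0,\rho_\infty,\lambda)=(4,0.05,4)$ from the first-order study in [1]. Apply it to (1) with $n=2$, $g=1$, $u_{\max}=6.097$ and $D=0.25$. Then $r\approx2.577$, $t_c\approx0.377$ and $\hat\rho(0)\approx2.66$.

Although the funnel starts at $4$, no initial error of magnitude above $\hat\rho(0)$ is feasible, whatever the initial velocity. A trajectory fast enough to avoid one boundary cannot brake before the other.

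### B. Third-order system

Take $a=24$ and $\rho_\infty=\lambda=1$, so that $L=1$ and Assumption 2 holds. For every $\rho_0>1$, the feasible set $K(0)$ has no closed form.

The function responsible can be written down implicitly. Put
$$P_j(t_j+\xi)=1+q-q\xi-\tfrac12\mathcal A(q)\xi^2+4\xi^3,\qquad q=q_j .$$
With $q^+=qe^{-\ell}$, equations (4) become
$$\begin{aligned}
2+q+q^+-q\ell-\tfrac12\mathcal A(q)\ell^2+4\ell^3&=8\Delta^3,\\
12\ell^2-\mathcal A(q)\ell-q-q^+&=24\Delta^2,\\
24\ell-\mathcal A(q)-\mathcal A(q^+)&=48\Delta .
\end{aligned}$$
Lemma 1 gives an analytic solution with $\mathcal A(q)=12+2q/e+O(q^2)$. By Proposition 2, $\mathcal A$ satisfies no algebraic differential equation, a property it shares with the Gamma function.

## V. Conclusions

For saturated integrator chains with bounded matched uncertainty, exact feasibility of an exponential funnel has a general formula at orders one and two and at no higher order. Under the conditions of Theorem 2, every closed-form sufficient test rejects some feasible states.

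Three cases remain open: wide funnels at the initial time for $n\ge4$, the countably many decay rates excluded by Assumption 2, and constant envelopes. The second-order formula treats drift as bounded uncertainty and does not exploit a known drift model. The negative result concerns exact descriptions of the feasible set. It does not rule out accurate approximations, or a simple feedback whose safe region has no closed form.
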